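\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Strongly Universal Broadcasting beyond Rate $1/2$\\ on $1$-Activating Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider deterministic broadcasting by $n$ named stations on a multiple-access channel.
Packets are injected by a leaky-bucket adversary of rate $\rho<1$ and burstiness~$\beta$ that activates at most one station per round.
For channels with collision detection, we give a full-sensing algorithm with control bits whose latency is $\cO(\beta)$, independently of~$n$, for $\rho\le 0.506$, and at most $\frac{\lceil n/2\rceil}{1-\rho}+n+\beta+3$ for $\frac12\le\rho<1$.
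This improves a theorem of Aldawsari, Chlebus and Kowalski, in which latency is independent of~$n$ for $\rho\le\frac12$ and is at most $\frac{\rho n}{(1-\rho)^2}+\frac{\beta}{1-\rho}$ in general.
We also refute their conjecture that strongly universal latency requires control bits.
A full-sensing algorithm that uses neither control bits nor collision detection has latency $\cO(\frac{n}{1-\rho}+\beta)$ for all $\rho<1$, and latency independent of~$n$ for $\rho<\frac25$.
Finally, for $\rho>\frac23$, every deterministic algorithm has latency $\Omega(\frac{n}{1-\rho}+\beta)$ once $n$ and~$\beta$ exceed thresholds of order $\frac{1}{3\rho-2}$.
For even~$n$ and $\beta\ge 2n$, the leading term $\frac{n}{2(1-\rho)}$ of our upper bound is optimal as $\rho\to1$.

\medskip
\noindent
\textbf{Key words:}
multiple-access channel, adversarial queuing, deterministic broadcast, packet latency, lower bound.
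\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper concerns the worst-case latency of deterministic broadcasting on a channel shared by $n$ stations.
We ask for which injection rates latency can be made independent of~$n$, and how fast it has to grow when the injection rate approaches~$1$.
An algorithm has \emph{strongly universal latency} if its latency is bounded for every injection rate less than~$1$, and is bounded independently of~$n$ for all rates below some positive constant.

Adversarial queuing originates in the work of Borodin et al.~\cite{Borodin} and Andrews et al.~\cite{Andrews} on packet routing.
Bender et al.~\cite{Bender} applied it to randomized backoff on multiple-access channels, and Chlebus et al.~\cite{CKR12} to deterministic algorithms for stations with queues.
Chlebus et al.~\cite{CKR09} showed that injection rate~$1$ admits bounded queues but, in general, not bounded latency.
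For injection rate $\rho<1$ and burstiness~$\beta$, Anantharamu et al.~\cite{ACKR19} obtained latency $\frac{2n}{1-\rho}+(1+\rho)\beta$ with algorithm \textsc{OF-RRW}.
They conjectured that, for each sufficiently large fixed~$n$, the latency of every algorithm grows without bound as $\rho\to1$.
Banicescu et al.~\cite{Survey} survey the area.

Anantharamu and Chlebus~\cite{AC15} studied ad-hoc channels, whose stations are anonymous and unlimited in number, against $1$-activating adversaries, which activate at most one station per round.
Their algorithm \textsc{Queue-Backoff} uses control bits and has latency $4\beta-4$ at rate~$\frac12$.
Their algorithm \textsc{Quadruple-Round} sends plain packets, uses collision detection, and handles rate~$\frac38$.
They proved that rate~$\frac34$ cannot be handled with bounded latency.
They asked whether any rate above~$\frac12$ can be, and whether any positive rate can be handled with plain packets and no collision detection.

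The work closest to ours is by Aldawsari et al.~\cite{ACK}, who considered $1$-activating adversaries on perpetual channels, which have a fixed set of $n$ named stations.
Their Theorem~3 states that \textsc{Queue-Backoff} has strongly universal latency on such channels with collision detection, with
\begin{equation}
\label{eq:old}
\text{queues at most }\ \frac{\rho}{1-\rho}\,n+\beta
\qquad\text{and latency at most }\ \frac{\rho}{(1-\rho)^2}\,n+\frac{\beta}{1-\rho}\ .
\end{equation}
They conjectured that no plain-packet algorithm has strongly universal latency.

\paragraph{The results and an outline.}

All our results concern deterministic algorithms and $1$-activating adversaries.
Sections~\ref{sec:preliminaries} and~\ref{sec:injection} define the model, and Section~\ref{sec:algorithms} specifies the algorithms.

Section~\ref{sec:upper} contains the upper bounds.
The main one, Theorem~\ref{thm:main}, is for an algorithm that uses control bits and collision detection.
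It extends the range of rates with latency independent of~$n$ from $\rho\le\frac12$ to $\rho\le0.506$.
For $\frac12\le\rho<1$, it replaces the latency bound in~\eqref{eq:old} by $\frac{\lceil n/2\rceil}{1-\rho}+n+\beta+3$, and it halves the leading term of the queue bound, up to rounding.
Theorem~\ref{thm:plain} gives strongly universal latency with plain packets and no collision detection, which refutes the conjecture in~\cite{ACK}.
The components of these algorithms for rates $\rho\le 0.506$ and $\rho<\frac25$, respectively, also work on ad-hoc channels.
This answers both questions from~\cite{AC15} in the affirmative (Theorems~\ref{thm:triples} and~\ref{thm:prefix}).

Section~\ref{sec:lower} contains the lower bounds.
Theorem~\ref{thm:lower} shows that both algorithms have latency of the optimal order $\frac{n}{1-\rho}+\beta$ when $\rho>\frac23$ and $n$ and~$\beta$ exceed thresholds of order $\frac1{3\rho-2}$.
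It also lowers the impossibility bound for ad-hoc channels from $\frac34$ to every rate above~$\frac23$, for sufficiently large burstiness, and confirms the conjecture from~\cite{ACKR19} for $\beta\ge6$.
Theorem~\ref{thm:constant} shows that the coefficient of $\frac1{1-\rho}$ in Theorem~\ref{thm:main} is optimal for even~$n$ and $\beta\ge2n$.

The improvements have a price.
Our algorithms require passive stations to listen, and the two universal ones use the names and the number of stations.
\textsc{Queue-Backoff} needs none of this, and for $\rho\le\frac12$ its constant factor is much smaller than ours.

\paragraph{Earlier ideas that we use.}

Identifying stations by arrival times and splitting the sets that collide are standard in collision resolution, see Capetanakis~\cite{Capetanakis} and Gallager~\cite{Gallager}.
They were applied to $1$-activating adversaries in~\cite{AC15}.
The division of packets into old and new comes from~\cite{ACKR19}, and priority for the oldest packet is the longest-in-system rule studied in~\cite{Andrews}.
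Kowalski and Pelc~\cite{KP05} used a station that is known to transmit as a substitute for collision detection.
Our lower bounds postpone the adversary's decisions, as does the one in~\cite{AC15}, and they explain each collision by disclosing two transmitters, as in the genie argument of Molle~\cite{Molle} for stochastic arrivals.

\section{Technical Preliminaries}
\label{sec:preliminaries}

Time consists of rounds $1,2,\ldots$, and all the stations start in round~$1$ with empty queues.
A \emph{perpetual channel} has $n$ stations named $0,\ldots,n-1$, each of which knows its name and~$n$.
An \emph{ad-hoc channel} has an unlimited supply of anonymous stations.

\paragraph{Rounds and feedback.}

A message holds at most one packet, and it is \emph{heard} by all the stations if it is the only message transmitted in its round.
Otherwise the round is \emph{void}: it is either \emph{silent}, with no transmitter, or a \emph{collision}, with at least two.
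The stations can tell these two cases apart only on a channel \emph{with collision detection}.
Within a round, the stations first transmit and receive feedback, then a heard packet leaves its queue, then new packets are injected, and finally the stations update their states.

\paragraph{Classes of algorithms.}

Algorithms are deterministic and \emph{full sensing}, so every station follows the feedback in every round.
An \emph{adaptive} algorithm may put control bits in messages, and may send messages without packets.
A \emph{plain-packet} algorithm sends packets only, and does not inspect their contents.

\paragraph{Measures of performance.}

A packet injected in round~$s$ and heard in round~$t$ has \emph{delay} $t-s$.
The \emph{latency} of an algorithm against an adversary is the supremum of delays over all executions.
Its \emph{queues} are the supremum of the total number of packets waiting at the end of a round.

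\section{Constraints on Packet Injection}
\label{sec:injection}

An adversary of \emph{type} $(\rho,\beta)$, where $0<\rho<1$ and $\beta\ge1$, injects at most $\rho\ell+\beta$ packets in any $\ell$ consecutive rounds.
Our algorithms do not know the type.
Observe that latency at most~$L$ implies queues at most $\rho L+\beta$.

A station is \emph{activated} when packets are injected into it while its queue is empty.
Adversaries are \emph{$1$-activating}: at most one station is activated per round.
An injection into a station whose last packet was heard earlier in the same round counts as an activation.
This is the convention of~\cite{AC15}, where the bound for \textsc{Queue-Backoff} at rate~$\frac12$ used in~\cite{ACK} was proved.
Only Theorems~\ref{thm:triples} and~\ref{thm:main} depend on it.

The following notation lets us charge for burstiness once in an execution, rather than once per phase.
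Let $A(s,t)$ be the number of packets injected in rounds $s+1,\ldots,t$, and let
\[
b(t)=\max_{0\le s\le t}\bigl(A(s,t)-\rho(t-s)\bigr)\ .
\]

\begin{proposition}
\label{pro:burst}
For an adversary of type $(\rho,\beta)$ and $0\le s\le t$, we have $0\le b(t)\le\beta$ and
$A(s,t)\le\rho(t-s)+b(t)-b(s)$.
\end{proposition}

\begin{proof}
The term with $s=t$ in the maximum is zero, and each term is at most~$\beta$.
Extending an interval that attains $b(s)$ up to round~$t$ gives $b(t)\ge b(s)+A(s,t)-\rho(t-s)$.
\end{proof}

\section{Broadcast Algorithms}
\label{sec:algorithms}

Each of our two universal algorithms begins with a component that uses no names.
If that component falls behind by a number of rounds proportional to~$n$, it is replaced permanently by one that uses names.
We call information \emph{public} if every station can compute it from the feedback.

\paragraph{An adaptive algorithm without names.}

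Algorithm \textsc{Triple-Search} is for channels with collision detection.
It runs in \emph{phases}.
The first phase is round~$1$, in which nobody transmits.
Each later phase broadcasts exactly the packets injected during the preceding phase, which are called \emph{old}.

Number the rounds of the preceding phase $1,\ldots,N$ and call these numbers \emph{labels}.
A label is \emph{occupied} if a station, its \emph{owner}, was activated in that round, and is \emph{empty} otherwise.
A station activated in a phase keeps the activating packet until the next phase, so it owns only one label.

Each message carries an old packet, the sender's label if it has one, the number of its remaining old packets, and a bit telling whether it holds a packet injected in the current phase.
A station that sends its last old packet with this bit set joins a public \emph{reservation list} for the next phase.
Such a station is not activated in the current phase.
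Conversely, consider a station that receives packets in a phase without being activated in it.
It still has an old packet at the first of these injections, so it joins the list.
Thus, when a phase starts, the stations with old packets are precisely the owners and the stations on the list, and no station is of both kinds.

A phase consists of a \emph{search} followed by a \emph{delivery}.
In each round of the search, a set of labels is \emph{queried}, which means that their owners transmit.
A label is \emph{settled} once the search has determined whether it is occupied.
A query of one or two labels always settles them, and so does any query that produces no collision.
Settled labels are not queried again, so a queried owner always has an old packet to send.

Let $h=\lfloor N/53\rfloor$ and $m=13h$.
The \emph{triples} are $(x,y,z)=(i,m+i,2m+i)$ for $1\le i\le m$.
The labels greater than $3m$ are \emph{spare}, and there are at least $14h$ of them.
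The search proceeds as follows.
\begin{enumerate}
\item
Query each triple.
Let $c$ be the number of triples that produce a collision.
Only these triples take part in the next step.
\item
\begin{enumerate}
\item
If $c>7h$, then in each triple query $\{x\}$.
If $x$ is empty, settle $y$ and~$z$ as occupied, and otherwise query $\{y,z\}$.
\item
If $c\le7h$, then give each triple its own label~$u$ from among the first $c$ spare labels, and query $\{x,u\}$.
If $x$ is empty, settle $y$ and~$z$ as occupied.

Let $d\le c$ be the number of these triples with $x$ occupied.
Give each of them its own label~$v$ from among the next $d$ spare labels, and query $\{y,v\}$.
If $y$ is empty, settle $z$ as occupied, and otherwise leave $z$ unsettled.
\end{enumerate}
\item
Split the unsettled labels into pairs, in increasing order, with one singleton if their number is odd.
Query each of these sets.
\end{enumerate}
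The inferences in step~2 are valid because a triple that collides has at least two occupied labels.

In the delivery, the stations on the reservation list and then the owners that still have old packets take turns to send all of them.
The counts in the messages make the ends of the turns public, so the delivery has no void rounds.

\paragraph{An adaptive algorithm with names.}

Algorithm \textsc{Oldest-First-Pairs} is for perpetual channels with collision detection, and may be started with nonempty queues.
The stations are divided into $g=\lceil n/2\rceil$ fixed \emph{groups} of at most two.
Each message carries the sender's oldest packet, its name, and the injection round of the next packet in its queue, if there is one.
A station is \emph{registered} if its most recent heard message in this algorithm reported a next packet.
Initially no station is registered.

The stations maintain a public set of \emph{jobs}, each with an integer \emph{stamp}.
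They repeatedly execute a job with the smallest stamp, breaking ties by a fixed rule.
\begin{itemize}
\item
Each registered station has a \emph{send} job, stamped with the injection round of its oldest packet.
The job takes one round, in which that station transmits.
\item
Each group has a \emph{poll} job, initially stamped~$0$.
When the poll starts in a round~$r$, the unregistered members that have packets transmit.
If they collide, they transmit separately in rounds $r+1$ and $r+2$.
The poll is then stamped~$r$.
\end{itemize}
Only the first round of a poll can be void.
Polling every group once takes at most $n+g$ rounds.

\paragraph{A plain-packet algorithm without names.}

Algorithm \textsc{Shrinking-Prefix} does not use collision detection.
It keeps two public lists of \emph{tickets}, called \emph{doubtful} and \emph{sure}, of lengths $U$ and~$K$.
At the start of a round, each station with packets holds exactly one ticket, and the other stations hold none.
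A doubtful ticket has at most one holder, and a sure ticket has exactly one.
Initially $U=2$ and $K=0$.

In each round a set of tickets is \emph{queried}, which means that their holders transmit a packet.
Two rules apply in all rounds.
\begin{itemize}
\item
If a packet is heard, then all the queried tickets are deleted and one doubtful ticket is created.
The sender takes it if its queue is nonempty at the end of the round.
\item
One doubtful ticket is created regardless of the feedback.
It is taken by the station, if any, that began the round with an empty queue and receives packets in it.
\end{itemize}
A ticket neither gains nor loses a holder between its creation and its deletion.

Rounds are grouped into \emph{moves}.
Lemma~\ref{lem:moves} shows that $2\le U\le K+2$ when a move starts, so the following cases are exhaustive.

\smallskip
\noindent\emph{Case $K=0$.}
Query the two doubtful tickets $\{x_1,x_2\}$, and end the move if a packet is heard.
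Otherwise both or neither have holders.
Query $\{x_1\}$.
If a packet is heard, make $x_2$ sure.
If not, delete both tickets and call the move \emph{idle}.

\smallskip
\noindent\emph{Case $K\ge1$.}
Let $y$ be the first sure ticket, and let $x_1,\ldots,x_j$ be the first $j=\min(U,3)$ doubtful ones.
\begin{enumerate}
\item
Query $\{y,x_1,\ldots,x_j\}$, and end the move if a packet is heard.
Otherwise some $x_i$ has a holder.
\item
Query $\{x_1,\ldots,x_j\}$, and end the move if a packet is heard.
Otherwise at least two of these tickets have holders.
If $j=2$, make both sure and end the move.
\item
Query $\{x_1,x_2\}$.
If a packet is heard, make $x_3$ sure.
Otherwise make $x_1$ and~$x_2$ sure.
\end{enumerate}
Each set queried in the second case is known to have a holder, so a void round must be a collision.
This justifies the inferences.

\paragraph{The combined algorithms.}

The \emph{age} of a round~$t$ in an execution of \textsc{Triple-Search} is the number of rounds from the first round of the preceding phase through round~$t$.
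Round~$1$ has age~$1$.
Algorithm \textsc{Triples-Then-Pairs} runs \textsc{Triple-Search} until the end of the first round of age $g=\lceil n/2\rceil$, if there is one, and runs \textsc{Oldest-First-Pairs} from then on.

Cut an execution of \textsc{Shrinking-Prefix} after each idle move, and call the pieces \emph{epochs}.
Algorithm \textsc{Prefixes-Then-Token} runs \textsc{Shrinking-Prefix} until some epoch has lasted $n$ rounds, and runs algorithm \textsc{OF-RRW} of~\cite{ACKR19} from then on.
In a phase of \textsc{OF-RRW}, stations $0,\ldots,n-1$ take turns.
Each sends the packets that it held when the phase began and then pauses for one round, which passes the turn.

\section{Upper Bounds on Queues and Latency}
\label{sec:upper}

For each combined algorithm, we first analyze its component without names and then the effect of switching.

\subsection{Adaptive algorithms}

A search that only queries pairs has up to about $N/2$ void rounds, which suffices for rates below~$\frac12$.
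Triples save a constant fraction of these rounds, for one of two reasons.
If many triples collide, the adversary cannot afford to occupy both $y$ and~$z$ in all of them.
If few collide, their labels are paired with spare ones, and the adversary cannot afford to occupy much more than half of those.

\begin{lemma}
\label{lem:search}
Against a $1$-activating adversary of type $(0.506,\beta)$, a search over $N$ labels has at most $0.4938N+3\beta$ void rounds.
\end{lemma}

\begin{proof}
Let $\rho=0.506$, and let $V$ be the number of void rounds.
Any $\ell$ consecutive labels include at most $\rho\ell+\beta$ occupied ones.
Step~1 contributes at most $m$ to~$V$.

Suppose $c>7h$.
Each triple that collided has at least one of $y$ and~$z$ occupied.
In step~2(a), it causes one void round if both are occupied, and none otherwise.
The labels $y$ and~$z$ all lie in $[m+1,3m]$, so this step has at most $2\rho m+\beta-c$ void rounds.
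Step~3 handles $N-3m$ labels.
Therefore
\[
V\le m+(2\rho m+\beta-7h)+\frac{N-3m+1}{2}=\frac{N+1}{2}-0.344h+\beta\ .
\]

Suppose $c\le7h$.
Let $e$ be the number of queries $\{y,v\}$ with $y$ occupied.
Let $s_1$ count the queries $\{x,u\}$ with $x$ occupied and $u$ empty, and let $s_2$ count the queries $\{y,v\}$ with $y$ occupied and $v$ empty.
These $s_1+s_2$ rounds are not void.
The labels~$u$ are consecutive, and so are the labels~$v$, hence
\[
d\le s_1+\rho c+\beta\qquad\text{and}\qquad e\le s_2+\rho d+\beta\ .
\]
Step~3 handles $N-3m-c-d+e$ labels.
Substituting first for~$e$ and then for~$d$ gives
\begin{align*}
V&\le m+(c-s_1)+(d-s_2)+\frac{N-3m-c-d+e+1}{2}\\
&\le\frac{N+1-m}{2}+\frac c2+\frac{1+\rho}{2}\,d-s_1+\frac\beta2\\
&\le\frac{N+1-m}{2}+\frac{1+\rho+\rho^2}{2}\,c+\frac{2+\rho}{2}\,\beta\ .
\end{align*}
Here $m/2=6.5h$, and $\frac{1+\rho+\rho^2}{2}\,c\le0.881018\cdot7h\le6.17h$.

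In both cases $V\le\frac{N+1}{2}-0.33h+1.3\beta$.
Since $h\ge\frac N{53}-1$ and $\frac{0.33}{53}>0.0062$, we obtain $V\le0.4938N+0.83+1.3\beta$.
The lemma follows from $\beta\ge1$.
\end{proof}

\begin{theorem}
\label{thm:triples}
On an ad-hoc or perpetual channel with collision detection, against a $1$-activating adversary of type $(\rho,\beta)$ with $\rho\le0.506$, algorithm \textsc{Triple-Search} has phases of at most $20000\beta$ rounds and latency at most $40000\beta$.
\end{theorem}

\begin{proof}
The adversary is also of type $(0.506,\beta)$.
Every round of a phase either broadcasts an old packet or is a void round of the search.
By Lemma~\ref{lem:search}, a phase of length~$N$ is followed by one of length at most
\[
(0.506N+\beta)+(0.4938N+3\beta)=0.9998N+4\beta\ .
\]
The first phase has length~$1$, so all lengths are at most $20000\beta$ by induction.
Each packet is heard in the phase after its injection.
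\end{proof}

Next we prove the main result, which is to be compared with~\eqref{eq:old}.

\begin{theorem}
\label{thm:main}
The adaptive algorithm \textsc{Triples-Then-Pairs} has strongly universal latency on perpetual channels with collision detection.
With $n$ stations, against a $1$-activating adversary of type $(\rho,\beta)$:
\begin{enumerate}
\item[\rm(i)]
if $\rho\le0.506$, then its queues and latency are $\cO(\beta)$, with an absolute constant;
\item[\rm(ii)]
if $\frac12\le\rho<1$, then its queues are at most $\frac{\rho}{1-\rho}\lceil\frac n2\rceil+\beta+1$ and its latency is at most
\[
\frac{\lceil n/2\rceil}{1-\rho}+n+\beta+3\ .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with~(ii).
Let $t^*$ be the last round before the switch, with $t^*=\infty$ if there is no switch.
Age increases by at most one per round, so each round $t\le t^*$ has age at most~$g$.
Hence a packet heard in such a round~$t$, or queued at its end, was injected after round $t-g$.
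After the switch we have the following property.
\begin{quote}
$(*)$ When a job stamped~$\sigma$ starts, every queued packet was injected in round~$\sigma$ or later.
\end{quote}
For a packet at a registered station, this holds because $\sigma$ is the smallest stamp.
Consider an unregistered station, and let $r\ge\sigma$ be the stamp of its group's poll.
We may assume $r>0$.
If the station has not been heard in round~$r$ or later, then it was unregistered and had an empty queue when that poll started.
Otherwise its latest message was sent in round~$r$ or later and reported no next packet.
In either case its packets were injected no earlier than round~$r$, which proves~$(*)$.

\smallskip
\noindent\emph{Queues.}
Let $Q(t)$ be the number of packets queued at the end of round~$t$, and let $E(t)=Q(t)-b(t)$.
Proposition~\ref{pro:burst} has two consequences for $0\le s\le t$.
If all these packets were injected after round~$s$, then
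\begin{equation}
\label{eq:young}
E(t)\le\rho(t-s)\ .
\end{equation}
If at most $V$ of the rounds $s+1,\ldots,t$ are void, then, as every message carries a packet,
\begin{equation}
\label{eq:drift}
E(t)\le E(s)+V-(1-\rho)(t-s)\ .
\end{equation}
In particular, a void round increases $E$ by at most~$\rho$, and any other round decreases it.

We show by induction on~$t$ that $E(t)\le\frac{\rho g}{1-\rho}+\rho$.
For $t\le t^*$, inequality~\eqref{eq:young} gives $E(t)\le\rho g$.
The first jobs after the switch are the $g$ polls stamped~$0$.
They have at most $g$ void rounds, so during them $E(t)\le2\rho g\le\frac{\rho g}{1-\rho}$.

For a later round~$t$, it suffices to consider the case when $t$ is void.
Then $t$ starts a poll stamped with the round $\sigma>t^*$ in which the previous poll of the same group started.
Any other group polled between $\sigma$ and~$t$ receives a stamp greater than~$\sigma$, so it is not polled again before~$t$.
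Thus at most $g$ of the rounds $\sigma+1,\ldots,t$ are void.
If $t-\sigma\ge\frac g{1-\rho}$, then \eqref{eq:drift} gives $E(t)\le E(\sigma)$.
Otherwise $(*)$ and~\eqref{eq:young} give $E(t)\le\rho(t-\sigma+1)\le\frac{\rho g}{1-\rho}+\rho$.
This completes the induction, and so $Q(t)\le\frac{\rho g}{1-\rho}+\beta+1$.

\smallskip
\noindent\emph{Latency.}
Consider a packet injected in round~$t$.
If it is heard by round~$t^*$, its delay is less than~$g$.
Otherwise, by~$(*)$, each job that starts while it waits has stamp at most~$t$.
Among these jobs there is at most one poll per group, and the send jobs broadcast only packets injected by round~$t$.

If $t>t^*$, the job in progress in round~$t$ ends within two more rounds.
The delay is then at most
\[
2+(n+g)+Q(t)\le\frac{g}{1-\rho}+n+\beta+3\ .
\]
If $t\le t^*$, the send jobs in question broadcast packets injected in rounds $t^*-g+1,\ldots,t$.
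The delay is then at most
\[
(t^*-t)+(n+g)+\rho(t-t^*+g)+\beta\le2g+n+\beta\le\frac g{1-\rho}+n+\beta\ .
\]
This proves~(ii).

For~(i), an execution without a switch is covered by Theorem~\ref{thm:triples}.
If there is a switch, the same theorem bounds the age of round~$t^*$ by $40000\beta$, so $n\le2g\le80000\beta$.
Part~(ii), applied with rate $0.506$, then bounds the queues and delays in this execution by $\cO(\beta)$.
\end{proof}

\subsection{Plain-packet algorithms}

Without control bits, a sender cannot say whether it has another packet, so each success creates a ticket that has to be checked later.
Algorithm \textsc{Shrinking-Prefix} keeps enough sure tickets to pay for these checks.

\begin{lemma}
\label{lem:moves}
The inequalities $2\le U\le K+2$ hold between moves.
A move that is not idle, broadcasts $p$ packets, and changes $K$ by $\Delta K$ takes at most $\frac52p+\frac32\Delta K$ rounds.
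\end{lemma}

\begin{proof}
A move creates one doubtful ticket per round, and one more if a packet is heard.
Subtracting the tickets deleted or made sure gives the following complete list of outcomes.
\begin{center}
\begin{tabular}{llcccc}
\hline
state at the start & packet heard in & rounds & $p$ & $\Delta K$ & $\Delta U$\\
\hline
$K=0$, $U=2$ & first round & 1 & 1 & $0$ & $0$\\
 & second round & 2 & 1 & $+1$ & $+1$\\
 & no round (idle) & 2 & 0 & $0$ & $0$\\
\hline
$K\ge1$, $U=2$ & first round & 1 & 1 & $-1$ & $0$\\
 & second round & 2 & 1 & $0$ & $+1$\\
 & no round & 2 & 0 & $+2$ & $0$\\
\hline
$K\ge1$, $U\ge3$ & first round & 1 & 1 & $-1$ & $-1$\\
 & second round & 2 & 1 & $0$ & $0$\\
 & third round & 3 & 1 & $+1$ & $+1$\\
 & no round & 3 & 0 & $+2$ & $+1$\\
\hline
\end{tabular}
\end{center}
No row takes $U$ below~$2$.
In the first and third blocks, $U-K$ does not increase.
In the second block, it starts at most~$1$ and increases by at most~$1$.
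So the inequalities are preserved.
The bound on the number of rounds holds in each of the nine rows that are not idle.
\end{proof}

\begin{theorem}
\label{thm:prefix}
On an ad-hoc or perpetual channel without collision detection, against a $1$-activating adversary of type $(\rho,\beta)$ with $\rho<\frac25$, the epoch lengths and the latency of the plain-packet algorithm \textsc{Shrinking-Prefix} are at most $\Lambda=\frac{5\beta+4}{2-5\rho}$.
\end{theorem}

\begin{proof}
When an idle move starts, no ticket has a holder, so all the queues are empty.
Consider an epoch that begins in round $s+1$.
It begins with $K=0$, and each packet present during it was injected in round $s-1$ or later.

Take any initial sequence of moves of the epoch, none of them idle.
Suppose they last $\ell$ rounds, broadcast $p$ packets, and end with $K$ sure tickets.
The holders of sure tickets are distinct and have packets, so $p+K\le\rho(\ell+2)+\beta$.
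Lemma~\ref{lem:moves} gives
\[
\ell\le\frac52\,p+\frac32\,K\le\frac52\bigl(\rho(\ell+2)+\beta\bigr)\ ,
\]
which rearranges to $\ell+2\le\Lambda$.
So the epoch reaches an idle move and has length at most~$\Lambda$.

Since idle moves recur, every packet is heard.
A packet heard in the epoch above was injected in round $s-1$ or later and is heard by round $s+\Lambda-2$, so its delay is less than~$\Lambda$.
\end{proof}

The next theorem refutes Conjecture~1 of Aldawsari et al.~\cite{ACK}, on channels both with and without collision detection.

\begin{theorem}
\label{thm:plain}
The plain-packet algorithm \textsc{Prefixes-Then-Token} has strongly universal latency on perpetual channels without collision detection.
With $n$ stations, against a $1$-activating adversary of type $(\rho,\beta)$, its latency is at most $\frac{2(n+2)}{1-\rho}+2\beta$ for every $\rho<1$, and is $\cO(\frac{\beta}{2-5\rho})$ for $\rho<\frac25$.
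\end{theorem}

\begin{proof}
At any injection rate, a packet present during an epoch was injected at most two rounds before the epoch's first round.
So until the switch, no packet is more than $n+1$ rounds old.

Suppose the switch occurs after round~$t_1$, and let $t_0=\max(0,t_1-n-2)$.
All the packets queued at the switch were injected after round~$t_0$.
Let $t_2,t_3,\ldots$ be the last rounds of the phases of \textsc{OF-RRW}, and let $\ell_i=t_{i+1}-t_i$.
We have $\ell_0\le n+2$, and for $i\ge1$ Proposition~\ref{pro:burst} gives
\[
\ell_i\le n+A(t_{i-1},t_i)\le n+\rho\ell_{i-1}+b(t_i)-b(t_{i-1})\ .
\]
By induction, $\ell_i\le\frac{n+2}{1-\rho}+b(t_i)\le\frac{n+2}{1-\rho}+\beta$.
A packet injected in rounds $t_{i-1}+1,\ldots,t_i$ is heard by round $t_{i+1}$, which proves the first bound.

Let $\rho<\frac25$.
An execution without a switch is covered by Theorem~\ref{thm:prefix}.
If there is a switch, that theorem gives $n\le\Lambda$, and then the first bound is $\cO(\Lambda)$.
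\end{proof}

\section{Lower Bounds on Latency}
\label{sec:lower}

The bounds in this section hold for all deterministic algorithms.
An algorithm may use collision detection, may know the type of the adversary, and may let stations without packets transmit.
Latency is always at least $\lfloor\beta\rfloor$, because that many packets can be injected into one station at once.

\paragraph{Postponed decisions.}

Suppose an algorithm has latency at most an integer~$L$ against $1$-activating adversaries of type $(\rho,\beta)$.
An \emph{offer} $(v,r)$ is an option to inject one packet into a station $v\ne0$ in round~$r$.
It is eventually \emph{accepted} or \emph{declined}.
The offers with the same round form a \emph{slot}.
A slot has one or two offers, and accepting one automatically declines the other.
Stations other than~$0$ receive packets only through offers.

A construction specifies finitely many offers, the \emph{legal} ways to decide all of them, and the injections into station~$0$.
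A \emph{completion} is a legal way to decide the offers that extends the decisions made so far.
An offer $(v,r)$ is \emph{open} in round~$t$ if $r<t$ and it is still undecided.
It is \emph{loud} if $v$ transmits in round~$t$ under at least one of the two decisions.
Lemma~\ref{lem:offers} will show that this is well defined.
If round~$t$ has a loud offer, we apply the first applicable rule below.
\begin{enumerate}
\item[R1.]
If a station without an open offer transmits, decide one loud offer so that its station transmits too.
\item[R2.]
If there are loud offers in two different slots, decide two such offers so that both stations transmit.
\item[R3.]
Otherwise all the loud offers are in one slot. Decline them.
\end{enumerate}
We call these decisions \emph{forced}, not counting the automatic declines.
There are at most two forced decisions per round.
A construction may make further decisions at the end of a round.
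It has to meet four conditions.
\begin{enumerate}
\item[C1.]
Each legal way to decide the offers gives injections of type $(\rho,\beta)$ in which at most one station receives packets per round.
\item[C2.]
Two offers to the same station are at least $L$ rounds apart.
\item[C3.]
The injection into station~$0$ in round~$t$ depends only on the decisions about offers with rounds at most $t-L$.
\item[C4.]
Initially and after each round, a completion exists, and each undecided offer is accepted in some completion.
\end{enumerate}

\begin{lemma}
\label{lem:offers}
Under these conditions, the following hold after each round~$t$.
All completions give the same feedback through round~$t$.
Every offer with round at most $t-L$ is decided.
If a forced decision was made in round~$t$, then no packet was heard in it.
\end{lemma}

\begin{proof}
We use induction on~$t$.
The offers open in round~$t$ have rounds in $[t-L,t-1]$, so by~C2 each station has at most one.
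By~C3, the earlier injections into station~$0$ are determined.
The action of a station depends only on the past feedback and its own injections.
It is therefore determined by the decision about its open offer, or determined outright if it has none.

If no offer is loud, the stations with open offers pause, and the feedback is determined.
Rules R1 and~R2 produce a collision in every completion.
After rule~R3, only stations whose offers have just been declined can transmit, and their actions are determined.
Let $(v,r)$ be such an offer.
All other offers to~$v$ before round~$t$ have rounds at most $r-L$, so in any completion their packets were heard by round $r<t$.
Thus $v$ has no packet to send.
This proves the first and third claims.

In each of these cases, a station whose open offer remains undecided is not heard.
Suppose an offer $(v,t-L)$ is undecided after round~$t$.
Then $v$ was not heard in rounds $t-L+1,\ldots,t$.
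By~C4 some completion accepts this offer, and in it a packet has delay greater than~$L$, which is a contradiction.
\end{proof}

In the first construction, each frame of rounds accepts a fixed number of offers.
This keeps the burstiness independent of the latency to be refuted.

\begin{theorem}
\label{thm:lower}
Let $\frac23<\rho<1$, let $k=\lceil\frac{2}{3\rho-2}\rceil$, and let $\beta\ge2k$.
Against $1$-activating adversaries of type $(\rho,\beta)$, every deterministic algorithm has latency greater than $\frac{n}{20(1-\rho)}$ on a perpetual channel with $n>6k$ stations, and unbounded latency on an ad-hoc channel.
\end{theorem}

\begin{proof}
Let $F=\lfloor\frac{k-1}{1-\rho}\rfloor$ and $q=\lfloor\frac{n-1}{6k}\rfloor\ge1$.
We have $k\ge3$.
Since $k(3\rho-2)\ge2$, we also have $(3k+1)(1-\rho)\le k-1$, so $F\ge3k+1\ge10$.
Suppose that the latency is at most $L=qF$.

Take $H>2L$ consecutive \emph{frames} of $F$ rounds each, starting in round~$1$.
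Form $q$ disjoint teams of $6k$ stations, not using station~$0$, and assign them to the frames cyclically.
Each of the first $3k$ rounds of a frame is a slot with two offers.
Every member of the frame's team has one offer, at the same position in each of its frames, which gives~C2.
Station~$0$ receives one packet in each of the other $F-3k$ rounds, and one additional packet in the last round of the frame, which gives~C3.
The decisions are legal if exactly $2k$ offers are accepted in every frame.

A frame then has $F-k+1\le\rho F$ packets.
Any $\ell$ consecutive rounds within a frame have at most $\ell+1\le\rho\ell+(1-\rho)F+1\le\rho\ell+k$ packets.
An interval of rounds meets at most two frames partially, so C1 holds.

At the end of a round in which the number of forced decisions about the offers of a frame reaches $2k-1$ or $2k$, we \emph{close} the frame by deciding its remaining offers legally.
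This is possible.
Indeed, at most $2k$ forced decisions accept at most $2k$ offers, and they decline both offers in at most $k$ of the $3k$ slots.
So at least $2k$ slots contain an accepted or undecided offer.
A frame that is not closed has at most $2k-2$ forced decisions, and the same argument applies after accepting any one of its undecided offers.
This gives~C4.

By Lemma~\ref{lem:offers}, all the offers are decided by round $HF+L$.
Each frame is closed by then, since otherwise each of its $3k$ slots would have needed a forced decision.
So there are at least $H(2k-1)$ forced decisions, and at least $H(k-\frac12)$ of the first $HF+L$ rounds broadcast no packet.
All $H(F-k+1)$ packets are heard in these $HF+L$ rounds.
Hence $H(F+\frac12)\le HF+L$, which contradicts $H>2L$.

The latency therefore exceeds $qF$.
From $n\le6k(q+1)\le12kq$ and $F\ge10$ and $k\ge3$ we obtain
\[
qF\ge\frac{n}{12k}\cdot\frac{10}{11}\cdot\frac{k-1}{1-\rho}>\frac{n}{20(1-\rho)}\ .
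\]

On an ad-hoc channel, use a new station for each offer, and a new station in place of station~$0$ in each round.
Then C2 holds for every~$L$, and the same argument refutes every latency bound.
\end{proof}

Under the assumptions of Theorem~\ref{thm:lower}, the optimal latency on a perpetual channel is therefore $\Theta(\frac n{1-\rho}+\beta)$, with absolute constants.
By Theorem~\ref{thm:plain}, this is so with or without control bits and collision detection.
For $\rho\ge\frac89$ we have $k=3$.
Thus for any fixed $n\ge19$ and $\beta\ge6$, the latency of every algorithm tends to infinity as $\rho\to1$, as predicted by Conjecture~2 in~\cite{ACKR19}.

An adversary with larger burstiness can save the packets of declined offers and inject them later.
This yields the exact leading coefficient for even~$n$.

\begin{theorem}
\label{thm:constant}
Let $n\ge2$, let $0<\rho<1$, and let $\beta\ge2n$.
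Against $1$-activating adversaries of type $(\rho,\beta)$, every deterministic algorithm on a perpetual channel with $n$ stations has latency greater than $\frac{\lfloor n/2\rfloor}{1-\rho}-n$.
\end{theorem}

\begin{proof}
Let $w=\lfloor n/2\rfloor$ and $F=\lceil\frac w{1-\rho}\rceil-1$, so that $F-w<\rho F$.
Suppose that the latency is an integer $L\le\frac w{1-\rho}-n$.
Then $F\ge L+n-1$.
As $L\ge\lfloor\beta\rfloor\ge w$, we also have $F-w\ge n-1$.

Take $H$ consecutive frames of $F$ rounds, starting in round~$1$.
For $1\le i\le n-1$, round~$i$ of each frame is a slot with a single offer, to station~$i$.
All decisions are legal.
Station~$0$ receives one packet in each of the rounds $n,\ldots,F-w$ of a frame.
In the last round of frame~$j$, it receives enough packets to make $A(0,jF)=\lfloor\rho jF\rfloor$.
This number is nonnegative, because the frame has had at most $F-w\le\lfloor\rho F\rfloor$ packets before that round.

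Conditions C2 and~C3 follow from $F\ge L+n-1$, and C4 is immediate.
To verify~C1, consider $D(t)=A(0,t)-\rho t$ for $0\le t\le HF$.
At the boundaries of frames, $-1<D(t)\le0$.
The first $i<F$ rounds of a frame have at most $i$ packets and at least $i-(n-1)-w$.
Since $(1-\rho)F<w$, we get $-n-w\le D(t)\le w$ throughout.
So any $\ell$ consecutive rounds have at most $\rho\ell+n+2w\le\rho\ell+\beta$ packets.

By Lemma~\ref{lem:offers}, the $n-1$ offers of a frame are decided within that frame, and all these decisions are forced.
So at least $\lceil\frac{n-1}2\rceil=w$ rounds of each frame broadcast no packet.
After $H$ frames, at least $\lfloor\rho HF\rfloor-H(F-w)$ packets are queued.
For large~$H$ this exceeds~$L$, so they cannot all be heard within the next $L$ rounds, which is a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Against $1$-activating adversaries, rate~$\frac12$ is not the limit of latency independent of the number of stations.
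Let $\rho^*$ be the supremum of the rates at which a deterministic adaptive algorithm with collision detection attains such latency for every burstiness.
Theorems~\ref{thm:main} and~\ref{thm:lower} give $0.506\le\rho^*\le\frac23$.
The same bounds hold for bounded latency on ad-hoc channels, where the earlier bounds were $\frac12$ and~$\frac34$.
We have not determined~$\rho^*$, nor the corresponding rate for plain packets without collision detection, which lies between $\frac25$ and~$\frac23$.

For rates close to~$1$, the picture is sharper.
If $n$ is even, $\beta\ge2n$ and $\rho\ge\frac12$, then Theorems~\ref{thm:main} and~\ref{thm:constant} place the optimal latency of adaptive algorithms with collision detection between $\frac{n}{2(1-\rho)}-n$ and $\frac{n}{2(1-\rho)}+n+\beta+3$.
It remains open whether the coefficient~$\frac12$ is also optimal for constant burstiness, and whether plain-packet algorithms can attain it.

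\end{document}
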